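# Moment sufficiency in optimal investment and reinsurance with bounded claims, and a characterization of monotone mean-variance among divergence preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the monotone mean-variance (MMV) preference, the Cramér–Lundberg model and its diffusion approximation have the same optimal investment-reinsurance value. This paper asks which preferences can ignore any part of the claim distribution. The claims are bounded, and the preference is any monotone law-invariant functional whose Black–Scholes optimum is nonconstant and stable under small perturbations. We prove a dichotomy. Either the optimal value, as a function of the horizon, the reinsurance premium and the time-dependent Sharpe ratio, determines the whole claim distribution, or the Black–Scholes optimum is affine in the $(n-1)$-th root of the state price density for an integer $n\ge2$.

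For divergence preferences and expected utilities satisfying a polynomial growth condition, we list all the exceptional preferences. Their values depend on exactly the moments of orders $2,\dots,n$. In particular, MMV is the only such divergence preference for which the diffusion approximation is exact, even for a single claim distribution. We also give conditions under which exactness for time-dependent premiums forces a general law-invariant insurer to use the MMV strategy or the riskless one in the jump model.

## 1 Introduction

The MMV preference of Maccheroni et al. (2009) is the smallest monotone functional above the mean-variance (MV) functional. Work on its dynamic optimization has mostly compared the two criteria. They give the same solution when prices are continuous (Černý, 2020; Strub and Li, 2020), and may differ when wealth can jump upwards (Li, Liang and Pang, 2022). Černý, Ruf and Schweizer (2025) treat general markets with independent returns.

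For an insurer, Li and Guo (2021) solved the MMV problem in the diffusion model. Li, Guo and Tian (2022) solved it in the Cramér–Lundberg model, and Shi and Xu (2024) allowed random coefficients. In a remark, Li, Guo and Tian observe that their value function is the same as that of the diffusion model. Only the mean and the second moment of the claims enter it.

This is unusual. The diffusion approximation has been a standard tool in insurance control since Browne (1995), but it is normally justified only in a scaling limit. Convergence and error estimates are given by Bäuerle (2004), Cohen and Young (2020) and Liang, Liang and Young (2020). It is natural to ask whether other preferences make the approximation exact, or at least allow the insurer to replace the claim distribution by finitely many numbers.

The static question has a classical answer. An expected utility that depends on every distribution only through $n$ moments is a polynomial (Müller and Machina, 1987), and a preference that depends only on mean and variance conflicts with monotonicity (Borch, 1969). These results do not apply to our question. We make an assumption only about the *optimal* value, and dynamic trading changes the law of wealth in a way that depends on the preference. The answer also differs: the exceptional preferences are monotone, and most utilities that are polynomial below a satiation point are not among them.

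The contributions are as follows. Claims are bounded throughout.

- For a monotone law-invariant preference that is regular in the sense of Definition 3.1, the optimal values determine the claim distribution, unless the Black–Scholes optimum belongs to an explicit family indexed by an integer $n\ge2$ (Theorem 4.1). Neither concavity nor differentiability is assumed. One pair of indistinguishable claim distributions is enough to force the exceptional form.
- For divergence preferences and expected utilities with polynomial growth, we classify the exceptional preferences completely (Theorem 5.1). This characterizes MMV by the property observed by Li, Guo and Tian.
- Suppose that the diffusion approximation is exact for unit claims and all time-dependent premiums. Then, for any monotone law-invariant preference, the strategy of Li, Guo and Tian (for some risk aversion) or the riskless strategy is optimal in the Cramér–Lundberg model (Theorem 5.2). Here we assume a nonzero equity premium, infinitely many claim sizes, and a nonsatiated solution of an auxiliary complete-market problem.

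Theorem 4.1 is similar in spirit to the Pitman–Koopman–Darmois theorem on sufficient statistics. Its proof prices a distribution of wealth, following Dybvig (1988) and He and Zhou (2011), and then applies classical results on entire functions.

Section 2 describes the preferences and the markets. Section 3 introduces the auxiliary problem and a short-horizon expansion of the value. Section 4 proves the dichotomy, and Section 5 treats the optimal strategies. Section 6 gives examples and Section 7 concludes. Two longer proofs are placed in the appendices.

## 2 Model setup

### 2.1 Preferences

The probability space is atomless and may be enlarged. A *preference* is a map $V:L^2\to[-\infty,\infty)$ that depends only on the law of its argument and satisfies $V(X)\le V(X')$ whenever $X\le X'$. Three classes serve as examples.

**(a) Divergence preferences** (Maccheroni, Marinacci and Rustichini, 2006):
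$$V(X)=\inf\{\mathbb E[XZ]+\mathbb E\varphi(Z):\ Z\in L^2,\ Z\ge0,\ \mathbb EZ=1\}.$$
Here $\varphi\ge0$ is convex and lower semicontinuous on $[0,\infty)$, $\varphi(1)=0$, $\varphi\not\equiv0$, and $\varphi(y)\le C(y^k+y^{-k})$ for some $C,k$. For an integer $n\ge2$ and $\theta>0$, we write $V_{n,\theta}$ for the preference with
$$\varphi(y)=\frac{y^{n'}-1-n'(y-1)}{\theta\,n'(n'-1)},\qquad n'=\frac n{n-1}.$$
The MMV preference is $V_{2,\theta}$.

**(b) Expected utilities:** $V(X)=\mathbb EU(X)$, where $U:\mathbb R\to[-\infty,\infty)$ is nondecreasing and upper semicontinuous. We require $\widetilde U(y)=\sup_\xi\{U(\xi)-\xi y\}$ to satisfy $|\widetilde U(y)|\le C(y^k+y^{-k})$ for $y>0$, and we put $I=-\widetilde U'$.

**(c) Monotone mean-deviation preferences:**
$$V(X)=\sup_{X'\le X}\{\mathbb EX'-\tfrac\theta2\operatorname{Var}X'-D(X')\}.$$
Here $D:L^2\to\mathbb R$ is convex, continuous, law-invariant and unchanged by adding constants. Examples are the Gini deviation and the expected shortfall deviation.

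### 2.2 Financial market and insurance market

Let $W$ and $W_0$ be Brownian motions, and let $\widetilde N$ be a compensated Poisson random measure with Lévy measure $\nu$ on a bounded interval $(0,\bar z]$. The three are independent. The gain per unit of retention is
$$R(t)=at+\sigma W_0(t)-\int_0^t\!\!\int z\,\widetilde N(dr,dz),\qquad a>0,\ \sigma\ge0 .$$
We describe the claims by the *claim measure*
$$\Pi(dz)=\sigma^2\delta_0(dz)+z^2\nu(dz),$$
assumed finite and nonzero. Its moments are written $m_k=\int z^{k-2}\Pi(dz)$ for $k\ge2$. The *diffusion approximation* of $\Pi$ is $m_2\delta_0$.

The stock has a bounded deterministic Sharpe ratio $\vartheta(t)\ge0$. The terminal wealth is
$$X=x+\int_0^T\pi\,(dW+\vartheta\,dt)+\int_0^Tu\,dR, \tag{2.1}$$
where $\pi$ and $u\ge0$ are predictable and $\mathbb E\int_0^T(\pi^2+u^2)\,dt<\infty$. The optimal value is $\Phi(\Pi;a,T,\vartheta)=\sup V(X)$.

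The model of Li, Guo and Tian is the case of $\sigma=0$ and finite $\nu$, after a deterministic rescaling of the controls. In that model $x$ is the riskless terminal wealth, and $a$ is the reinsurer's loading times the mean claim rate.

**Definition 2.1.** Fix $x$ and $s>0$. Two claim measures are *indistinguishable* if they give the same value for all $a>0$, all $T>0$ and all $\vartheta$ with $\int_0^T\vartheta^2dt=s$. The diffusion approximation of $\Pi$ is *exact* if it is indistinguishable from $\Pi$.

## 3 Auxiliary problem

A *kernel* is a positive random variable $Y$ with mean one and finite moments of all positive and negative orders. The value in the complete market with kernel $Y$ is
$$\Phi^c(x,Y)=\sup\{V(X):\ X\in L^2,\ \mathbb E[YX]\le x\}.$$
If $Y$ has a continuous law, the Hardy–Littlewood inequality allows us to restrict $X$ to nonincreasing functions of $Y$.

Let $G$ be normal with mean $-s/2$ and variance $s$, and let $p$ and $P$ be its density and distribution function. Note that $e^tp(t)=p(t-s)$. The Black–Scholes kernel is $L=e^G$, and we put $\Phi_s(x)=\Phi^c(x,L)$.

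**Definition 3.1.** The preference $V$ is *regular at* $(x,s)$ if the following conditions hold.

1. $\Phi_s$ is finite and strictly increasing near $x$, and $\Phi_s(x)$ is attained by a nonconstant $X^*=F(G)$ with $F$ nonincreasing.
2. Let $x_j\to x$, and let $y_j$ be kernels independent of $L$ with $\mathbb Ey_j^k\to1$ for every $k\in\mathbb Z$. Then, for large $j$, the problems $\Phi^c(x_j,y_jL)$ have maximizers that are bounded in $L^2$ and converge in law to $X^*$.

**Proposition 3.1.** *Let $s>0$. Preferences of class (a) are regular at every $x$. Those of class (b) are regular when $\inf I<x<\sup I$. Those of class (c) are regular when their Black–Scholes optimum is nonconstant.*

*Proof.* In class (a), taking $Z=Y$ gives $\Phi^c(x,Y)\le x+\mathbb E\varphi(Y)$. By the subgradient inequality for $\varphi$, equality is attained by
$$X=x+\mathbb E[Y\varphi'(Y)]-\varphi'(Y). \tag{3.1}$$

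In class (b), the function $U(\xi)-\xi y$ attains its maximum, and for almost every $y$ the maximizer is $I(y)$. Hence $I(cY)$ is optimal when $Y$ has a density and $c>0$ solves $\mathbb E[YI(cY)]=x$. The map $c\mapsto\mathbb E[LI(cL)]$ is continuous and strictly decreasing, with range $(\inf I,\sup I)$. Therefore the multipliers for $(x_j,y_jL)$ exist for large $j$ and converge. Since the multipliers are positive, $\Phi_s$ is strictly increasing.

In both classes, condition 2 now follows because $\varphi'$ and $I$ are monotone and polynomially bounded in $y$ and $1/y$.

In class (c),
$$\Phi^c(x,Y)=x+\max_{\mathbb EX=0}\{-\mathbb E[YX]-\tfrac\theta2\mathbb EX^2-D(X)\}.$$
By strong concavity, the maximizer is a Lipschitz function of $Y\in L^2$. ∎

For a nonincreasing $F$ with $F(G)\in L^2$, put $\mu=-dF$ and
$$J(z)=\mathbb E[e^GF(G+z)]=\int F(t)\,p(t-z-s)\,dt,\qquad H(z)=\int_0^ze^rJ'(r)\,dr .$$

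**Lemma 3.1.** *The function $J$ is entire and determines $F$ almost everywhere. For real $z$,*
$$J'(z)=-\int p(t-z-s)\,\mu(dt),\qquad H(z)=\int e^t\,[P(t-z)-P(t)]\,\mu(dt). \tag{3.2}$$
*If $F_j(G)\to F(G)$ in law with bounded second moments, then $J_j\to J$ locally uniformly on $\mathbb C$, and $\sup_j\int e^{C|t|}p(t)\,\mu_j(dt)<\infty$ for every $C$.*

*Proof.* Up to an affine change of variable and a zero-free entire factor, $J$ is the two-sided Laplace transform of $Fp$. This transform converges everywhere by the Cauchy–Schwarz inequality. Integration by parts gives the first formula in (3.2). The second follows from $e^zp(t-z-s)=e^tp(t-z)$.

The monotone functions $F_j$ converge almost everywhere, hence weakly in $L^2(p\,dt)$. This gives the convergence of $J_j$. Finally, $\int e^{\pm Ct}p\,d\mu_j$ is a fixed multiple of $|J_j'|$ at a fixed real point. ∎

Now let $F$ be the function in Definition 3.1. It is nonconstant, so $J'<0$ on $\mathbb R$. We may therefore define a strictly concave real-analytic function $v$, on an open interval containing $0$, by $v(J(z)-J(0))=H(z)$. It satisfies
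$$v'(J(z)-J(0))=e^z. \tag{3.3}$$
One can think of $v$ as the indirect utility revealed by the choice of $X^*$. Write
$$v(-\delta)=-\delta-\sum_{k\ge2}b_k\delta^k,\qquad b_2>0,$$
and, for small $u\ge0$, define
$$\Psi(u)=-\tfrac12\sigma^2u^2v''(0)-\int[v(-uz)+uz]\,\nu(dz)=\sum_{k\ge2}b_km_ku^k. \tag{3.4}$$
The coefficients $b_k$ depend only on the preference and on $(x,s)$. The $m_k$ depend only on the claims.

**Theorem 3.1 (short-horizon expansion).** *Let $V$ be regular at $(x,s)$, and let $\Pi$ be a claim measure. There is $u_0>0$ with the following property. For $0<u<u_0$, put $a=\Psi'(u)$ and $h=au-\Psi(u)$. Let $\vartheta_T=\sqrt s\,T^{-1}1_{(T-T^2,T]}$. Then, for every $\varepsilon>0$ and all sufficiently small $T$,*
$$\Phi_s\big(x+(h-\varepsilon)T\big)\le\Phi(\Pi;a,T,\vartheta_T)\le\Phi_s\big(x+(h+\varepsilon)T\big).$$

*Proof.* See Appendix A. ∎

**Remark 3.1.** Access to the insurance market is thus worth $hT+o(T)$ units of capital. By a linear change of time, a short horizon is the same as a small insurance portfolio $(Ta,T\Pi)$ held for one unit of time.

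## 4 Identification of the claim distribution

**Theorem 4.1 (dichotomy).** *Let $V$ be regular at $(x,s)$. Suppose that two different claim measures $\Pi_1,\Pi_2$ are indistinguishable. Then there are an integer $n\ge2$ and constants $b\in\mathbb R$, $c>0$ such that*
$$X^*=b-cL^{1/(n-1)}, \tag{4.1}$$
*and $m_k(\Pi_1)=m_k(\Pi_2)$ for $2\le k\le n$.*

We use three classical results, together with Picard's little theorem.

- **Fabry's gap theorem** (Remmert, 1998, Chapter 11). If $\sum_jc_jz^{n_j}$ has a finite positive radius of convergence and $n_j/j\to\infty$, then its circle of convergence is a natural boundary.
- **Gross's star theorem** (Nevanlinna, 1970, Chapter XI). A holomorphic germ of the inverse of a nonconstant entire function can be continued analytically to infinity along almost every ray from its centre.
- **The Müntz–Szász theorem** (Rudin, 1987, Theorem 15.26). If $0<n_1<n_2<\cdots$ and $\sum_j1/n_j=\infty$, then $1,z^{n_1},z^{n_2},\dots$ span a dense subspace of $C[0,\bar z]$.

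The main step is the following lemma.

**Lemma 4.1.** *Let $S=\{k\ge2:b_k\ne0\}$. Either $\sum_{k\in S}1/k=\infty$, or $S=\{2,\dots,n\}$ for some integer $n\ge2$ and (4.1) holds.*

*Proof.* Suppose that $\sum_{k\in S}1/k<\infty$. Put $w=v'$ and $j(z)=J(z)-J(0)$. By (3.3), $w=\exp\circ\,j^{-1}$ near $0$. By Gross's theorem, $w$ continues analytically along some ray from $0$ to infinity.

If $S$ is infinite, its increasing enumeration $k_i$ satisfies $k_i/i\to\infty$. Fabry's theorem then excludes a finite radius of convergence. If $S$ is finite, $w$ is a polynomial. In both cases $w$ extends to an entire function, and
$$w(j(z))=e^z,\qquad z\in\mathbb C. \tag{4.2}$$

Suppose first that $j$ is onto $\mathbb C$. Then $w$ has no zeros, so $w=e^g$ with $g$ entire, and $g(j(z))=z+\text{const}$. Thus $j$ is injective, hence affine. It follows that $w$ is an exponential and that $S$ contains every $k\ge2$. This is a contradiction.

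Therefore $j$ omits a value $d$, and $j=d-e^\eta$ with $\eta$ entire. By Picard's theorem, $j$ takes every other value. By (4.2), $w$ has no zeros outside $\{d\}$. So $w(d-e^\omega)=e^{g(\omega)}$ with $g$ entire, and $g(\eta(z))=z+\text{const}$. Hence $\eta$ is affine. Since $j(0)=0$, we obtain
$$j(z)=d(1-e^{\alpha z}),\qquad w(\delta)=(1-\delta/d)^{1/\alpha}$$
for some $\alpha\ne0$.

As $w$ is entire, $1/\alpha$ is a positive integer, say $n-1$. Then $j'(0)<0$ gives $d>0$, and $S=\{2,\dots,n\}$. For suitable $b$ and $c>0$, the function $t\mapsto b-ce^{t/(n-1)}$ has the same transform $J$ as $F$. Lemma 3.1 now gives (4.1). ∎

*Proof of Theorem 4.1.* Let $\Psi_1,\Psi_2$ be the functions (3.4) for the two measures. They are strictly convex near $0$, with $\Psi_i(0)=\Psi_i'(0)=0$. For small $a>0$, let $h_i(a)$ be the corresponding rate in Theorem 3.1.

The two values agree and $\Phi_s$ is strictly increasing near $x$. Theorem 3.1 therefore gives $h_1(a)=h_2(a)$ for all small $a$. Since $h_i'$ is the inverse function of $\Psi_i'$, we have $\Psi_1=\Psi_2$ near $0$. By (3.4),
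$$m_k(\Pi_1)=m_k(\Pi_2)\quad\text{for every }k\in S.$$
Recall that $2\in S$. If $\sum_{k\in S}1/k=\infty$, the Müntz–Szász theorem gives $\Pi_1=\Pi_2$, contrary to the hypothesis. Hence the second alternative of Lemma 4.1 holds. ∎

**Corollary 4.1.** *Let $V$ be regular at $(x,s)$. If the diffusion approximation is exact for one claim measure with $\nu\ne0$, then $X^*=b-cL$ with $c>0$. That is, the Black–Scholes optimum is MV efficient.*

*Proof.* The claim measure has $m_3>0$, while its diffusion approximation has $m_3=0$. So $n=2$ in Theorem 4.1. ∎

**Remark 4.1.** Call a statistic of $\Pi$ sufficient if it determines all the values in Definition 2.1. Unless (4.1) holds, every sufficient statistic is injective. In particular, no continuous statistic with values in $\mathbb R^N$ is sufficient, because it cannot be injective on the measures carried by $N+1$ fixed points.

## 5 Optimal strategies

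We now show that every $n\ge2$ occurs, and identify the preferences for which it does.

**Theorem 5.1 (classification).** *Let $V$ belong to class (a) or (b), with $x$ as in Proposition 3.1, and let $s>0$. Two different claim measures are indistinguishable if and only if, for some integer $n\ge2$, both of the following hold.*

1. *In class (a), $V=V_{n,\theta}$ for some $\theta>0$. In class (b), $U(\xi)=c_0-c_1((b-\xi)^+)^n$ for some $c_0,b\in\mathbb R$ and $c_1>0$.*
2. *The two measures have the same moments $m_2,\dots,m_n$.*

*In particular, let $\nu\ne0$. The diffusion approximation is exact if and only if $V$ is an MMV preference in class (a), or $U$ is a truncated quadratic in class (b).*

Sufficiency rests on an explicit solution. The computation is the familiar one for power criteria in Lévy markets; see Jeanblanc, Klöppel and Miyahara (2007). For $n=2$ it gives the solution of Li, Guo and Tian.

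Let $\hat u>0$ be the root of $\sum_{k=2}^n\binom{n-1}{k-1}m_k\hat u^{k-1}=a$. With $s=\int_0^T\vartheta^2dt$, put
$$\rho_n=\frac{ns}{2(n-1)}+T\Big(na\hat u-\sum_{k=2}^n\binom nkm_k\hat u^k\Big),\qquad
\Gamma=\mathcal E\Big(-\int\frac{\vartheta}{n-1}(dW+\vartheta\,dt)-\hat uR\Big).$$

**Lemma 5.1.** *For the preferences in Theorem 5.1, an optimal wealth process is $X(t)=b-(b-x)\Gamma(t)$. The corresponding strategy is*
$$\pi(t)=\frac{\vartheta(t)}{n-1}\,(b-X(t-)),\qquad u(t)=\hat u\,(b-X(t-)).$$
*For $V_{n,\theta}$, the level is $b=x+\frac{n-1}\theta e^{\rho_n/(n-1)}$ and the value is*
$$x+\frac{(n-1)^2}{n\theta}\big(e^{\rho_n/(n-1)}-1\big).$$
*For the expected utility with $x<b$, the value is $c_0-c_1(b-x)^ne^{-\rho_n}$.*

*Proof.* At a claim of size $z$, the process $\Gamma$ is multiplied by $1+\hat uz$. So $\Gamma>0$, and the strategy is admissible. Itô's formula gives $\mathbb E\Gamma(T)^n=e^{-\rho_n}$. It also shows that $\Gamma^{n-1}$ is a deterministic function times
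$$\mathcal E\Big(-\int\vartheta\,dW-(n-1)\hat u\sigma W_0+\iint\big((1+\hat uz)^{n-1}-1\big)\,d\widetilde N\Big).$$
Let $Y$ be the terminal value of this martingale. By Girsanov's theorem and the equation for $\hat u$, both $R$ and $W+\int\vartheta\,dt$ are martingales under $Y\cdot\mathbb P$. Thus $\mathbb E[YX]=x$ for every wealth of the form (2.1).

In particular $\mathbb E[Y\Gamma(T)]=1$. Hence $Y=e^{\rho_n}\Gamma(T)^{n-1}$ and $\mathbb EY^{n'}=e^{\rho_n/(n-1)}$.

For $V_{n,\theta}$, the stated terminal wealth equals (3.1). It therefore attains the upper bound $x+\mathbb E\varphi(Y)$, which is the stated value. For the expected utility, $U'(X(T))$ is proportional to $Y$, and optimality follows from concavity. ∎

*Proof of Theorem 5.1.* Sufficiency follows from Lemma 5.1, since $\rho_n$ depends on $\Pi$ only through $m_2,\dots,m_n$. For necessity, Proposition 3.1 and Theorem 4.1 give (4.1) and the equality of the moments.

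In class (a), comparison of (4.1) with (3.1) shows that $\varphi'(y)=cy^{1/(n-1)}+\text{const}$. The conditions $\varphi\ge0$ and $\varphi(1)=0$ then give $V=V_{n,\theta}$.

In class (b), we obtain $I(y)=b-c'y^{1/(n-1)}$ with $c'>0$. Integration determines $\widetilde U$ up to a constant. The identity $U(I(y))=\widetilde U(y)+yI(y)$ gives the stated form of $U$ on $(-\infty,b)$. On $[b,\infty)$ we have $c_0\le U\le\widetilde U(0+)=c_0$.

The last assertion follows as in Corollary 4.1. ∎

For a general preference, Corollary 4.1 describes only the Black–Scholes optimum. The next theorem reaches the strategy in the jump model. It needs no regularity, but its hypothesis allows the constant $a$ to be replaced by a bounded deterministic function $a(t)\ge0$.

**Theorem 5.2.** *Let $V$ be a preference and fix $x$. Suppose that the unit-claim model $\Pi=\delta_1$ and its diffusion approximation $\Pi=\delta_0$ have the same value for all $T$, $\vartheta(\cdot)$ and $a(\cdot)$.*

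*Consider a Cramér–Lundberg model with constant $a>0$, with $\int_0^T\vartheta^2dt>0$, and with a finite measure $\nu$ whose support is bounded and infinite. Let $\Gamma$ and $Y=e^{\rho_2}\Gamma(T)$ be as above, with $n=2$. Assume that $\Phi^c(x,Y)$ has a maximizer $\hat X$ such that $V(\hat X+c)>V(\hat X)$ for all $c>0$.*

*Then the MMV strategy for some $\theta>0$, or the riskless strategy, is optimal for $V$ in this model. The optimal value equals that of the diffusion approximation.*

*Proof.* See Appendix B. ∎

The assumption on $\hat X$ holds, for example, throughout classes (a) and (c).

## 6 Numerical example

**Example 6.1.** Take $T=3$, $a=0.075$, $\vartheta=0.35$ and $\theta=2$. The following three models have $m_2=0.1$, and the two jump models have the same mean claim rate $0.5$. The last two columns give $\Phi-x$, computed from Lemma 5.1.

| Claims | $m_3$ | $V_{2,\theta}$ (MMV) | $V_{3,\theta}$ |
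|---|---|---|---|
| diffusion approximation | 0 | 0.1774 | 0.1485 |
| size 0.2 at rate 2.5 | 0.02 | 0.1774 | 0.1473 |
| size 0.1 at rate 4, size 0.6 at rate 1/6 | 0.04 | 0.1774 | 0.1462 |

Under $V_{3,\theta}$, a further change of the claims that preserves $m_2$ and $m_3$ has no effect.

By contrast, consider the utilities $-((b-\xi)^+)^{5/2}$ and $-((b-\xi)^+)^2-((b-\xi)^+)^3$. By Theorem 5.1, each of them distinguishes any two claim measures, although the second is a cubic polynomial below $b$.

**Example 6.2.** Boundedness of the claims cannot be dropped from Theorem 4.1. Take $U=\log$, $x>0$ and compound Poisson claims of unbounded size. A strategy with finite utility must keep the wealth positive, which forces $u=0$. All such claim distributions therefore give the same value, while $X^*=x/L$ is not of the form (4.1).

## 7 Conclusion

For bounded claims and regular preferences, the optimal values determine the whole claim distribution unless the Black–Scholes optimum has the form (4.1). Among the divergence preferences and expected utilities considered here, the exceptions have explicit solutions that depend on finitely many moments. MMV is the only one of these divergence preferences for which the second moment suffices.

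Two questions are not settled. The proof of Theorem 4.1 uses a Sharpe ratio that varies in time, and we do not know whether constant Sharpe ratios are enough. Outside classes (a) and (b), we have determined the strategy in the jump model only when the diffusion approximation is exact, and not for $n\ge3$.

## Appendix A: Proof of Theorem 3.1

We begin with a small-time estimate. The letter $C$ denotes constants that do not depend on $T$ or $t$.

**Lemma A.1.** *Let $\xi$ be a Lévy process with generator $\mathcal A$ and jumps bounded by $c>0$. Let $\bar\xi$ be $\xi$ stopped on leaving $(-20c,20c)$. Then $\mathbb P(\bar\xi_T\ne\xi_T)=O(T^{10})$. If $g_T\to g$ in $C^2[-22c,22c]$ as $T\to0$, then*
$$\mathbb Eg_T(\bar\xi_T)-g_T(0)=T\mathcal Ag(0)+o(T).$$

*Proof.* We have $\log\mathbb Ee^{\lambda\xi_1}\le Ce^{2c|\lambda|}$. Doob's inequality for the exponential martingales with $\lambda=\pm\log(1/T)/(2c)$ gives the first assertion. The second follows from Dynkin's formula, since $\mathcal Ag_T\to\mathcal Ag$ uniformly on $[-20c,20c]$ and $\mathcal Ag$ is continuous. ∎

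Choose $u_0$ so that $[-23u_0\bar z,23u_0\bar z]$ lies inside both the domain of $v$ and its interval of convergence at $0$. Take $G=-\int\vartheta_T\,dW-s/2$. This variable is independent of $R$ and of the information at time $T'=T-T^2$. It suffices to argue along an arbitrary sequence $T\to0$.

**Upper bound.** Put $\beta=-uv''(0)$ and $q(z)=v'(-uz)-1\ge0$, and let
$$y=\mathcal E\Big(-\beta\sigma W_0+\iint q\,d\widetilde N\Big).$$
By (3.4), $\beta\sigma^2+\int zq(z)\,\nu(dz)=\Psi'(u)=a$. Hence $\mathbb E[y_TLX]=x$ for every wealth of the form (2.1), and
$$\Phi(\Pi;a,T,\vartheta_T)\le\Phi^c(x,y_TL).$$

By regularity, the right side is attained by some $X_T$. These maximizers are bounded in $L^2$ and converge in law to $X^*$. Write $X_T=F_T(G')$, where $F_T$ is nonincreasing and $G'$ has the law of $G$. Let $J_T,H_T,\mu_T$ correspond to $F_T$.

Apply Lemma A.1 to $\xi=\log y$, and put $\zeta=\bar\xi_T$. Hölder's inequality gives
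$$\mathbb E[e^{G+\zeta}X_T]=\mathbb E[y_TLX_T]+O(T^{5/2})\le x+o(T).$$
For every $r$,
$$(e^{G+\zeta}-e^r)\,(1_{\{G'<r\}}-1_{\{G+\zeta<r\}})\ge0 .$$
Integrate this against $\mu_T(dr)$, take expectations and use (3.2). The result is
$$\mathbb E[e^{G+\zeta}X_T]-\mathbb E[e^\zeta J_T(\zeta)]\ge-\mathbb EH_T(\zeta).$$
Put $\psi_T(z)=H_T(z)-e^zJ_T(z)$, so that $\psi_T(0)=-J_T(0)$. By Lemmas 3.1 and A.1,
$$J_T(0)\le x+\mathbb E\psi_T(\zeta)-\psi_T(0)+o(T)=x+T\mathcal A\psi(0)+o(T),$$
where $\psi(z)=H(z)-e^zJ(z)$.

It remains to compute $\mathcal A\psi(0)$. Let $\tilde v(y)=\max_\delta\{v(\delta)-y\delta\}$. Then $\psi(z)=\tilde v(e^z)-e^zJ(0)$, and $\mathcal A$ annihilates $e^z$. Moreover,
$$\tilde v(1)=\tilde v'(1)=0,\qquad\tilde v''(1)=-1/v''(0),\qquad\tilde v(1+q(z))=v(-uz)+(1+q(z))uz .$$
Therefore
$$\mathcal A\psi(0)=-\tfrac12\sigma^2u^2v''(0)+\int[v(-uz)+uz+uzq(z)]\,\nu(dz)=u\Psi'(u)-\Psi(u)=h .$$
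Thus the Black–Scholes price $J_T(0)$ of $F_T(G)$ is at most $x+(h+\varepsilon)T$ for small $T$. Since $V(X_T)=V(F_T(G))$, the upper bound follows.

**Lower bound.** Now let $F_T(G)$, with $F_T$ nonincreasing, be the maximizers for $\Phi_s(x+(h-\varepsilon)T)$ given by regularity. Then $J_T(0)\le x+(h-\varepsilon)T$. We construct a strategy whose terminal wealth dominates a variable with the same law as $F_T(G)$.

Until time $T'$, hold no stock and use the constant retention $u$, stopped as in Lemma A.1 with $\xi=uR$ and $c=u\bar z$. Call the resulting gain $\Delta$. Fix a small $\eta>0$ and define $\zeta$ by
$$J_T(\zeta)=J_T(0)+\Delta-\eta\Delta^2. \tag{A.1}$$
By Lemma 3.1, for small $T$ we have $\zeta=g_T(\Delta)$, where $g_T(0)=0$ and $g_T$ converges in $C^2$. So $\zeta$ is uniformly bounded and $|\zeta|\le C|\Delta|$.

Lemma A.1 gives $|\mathbb E\zeta|+\mathbb E\zeta^2=O(T)$. The functions $H_T\circ g_T$ converge in $C^2$ to $\delta\mapsto v(\delta-\eta\delta^2)$, so the same lemma gives
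$$\mathbb EH_T(\zeta)=(h+O(\eta))\,T+o(T). \tag{A.2}$$

Let $P+D$ be the distribution function of $G+\zeta$, so that $D(t)=\mathbb EP(t-\zeta)-P(t)$. Taylor's formula gives
$$|D(t)|+|D'(t)|\le CTe^{C|t|}p(t).$$
Define an increasing bijection $k$ of $\mathbb R$ by $(P+D)(k(t))=P(t)$. Then $|k(t)-t|\le\sup|\zeta|$. The mean value theorem, applied to $P(k(t))-P(t)=-D(k(t))$, improves this to
$$|k(t)-t|\le CTe^{C|t|}. \tag{A.3}$$

The variable $X=F_T(k^{-1}(G+\zeta))$ has exactly the law of $F_T(G)$. Given $\zeta=z$, its price at time $T'$ is $J_T(z)+A_T(z)$, where
$$A_T(z)=\int[P(k(t)-z-s)-P(t-z-s)]\,\mu_T(dt).$$
By (A.3) and Lemma 3.1, $A_T'=O(T)$ uniformly on bounded sets. Also,
$$P(k(t)-s)-P(t-s)=\int_t^{k(t)}e^rp(r)\,dr=-e^tD(t)+O\big(T^2e^{C|t|}p(t)\big).$$
By (3.2), it follows that $A_T(0)=-\mathbb EH_T(\zeta)+O(T^2)$.

Combining this with (A.1) and (A.2), we see that the price of $X$ at time $T'$ is at most
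$$x+\Delta-(\varepsilon-O(\eta))\,T+\big(CT|\Delta|-\eta\Delta^2\big)+o(T).$$
The term $o(T)$ is deterministic, and the bracket is at most $C^2T^2/(4\eta)$. Choose first $\eta$ and then $T$ small. The price is then at most $x+\Delta$, which is the insurer's wealth at time $T'$.

After $T'$, the insurer takes $u=0$ and replicates $X\in L^2$ with the stock, keeping the surplus in cash. By monotonicity and law invariance,
$$\Phi(\Pi;a,T,\vartheta_T)\ge V(X)=\Phi_s(x+(h-\varepsilon)T).\qquad∎$$

## Appendix B: Proof of Theorem 5.2

**Step 1: the value depends only on the variance of the kernel.** Let $s>0$, and let $\Lambda$ be a finite nonzero measure on a bounded subset of $(0,\infty)$. Put
$$Y[s,\Lambda]=L\,e^{-\int q\,\Lambda(dq)}\prod_i(1+q_i),$$
where the $q_i$ are the points of an independent Poisson process with intensity measure $\Lambda$.

Take a horizon equal to the mass of $\Lambda$. Choose $a(\cdot)$ so that it maps Lebesgue measure to $\Lambda$, and choose $\vartheta$ with $\int\vartheta^2dt=s$. The unit-claim model then has the kernel $\mathcal E(-\int\vartheta\,dW+\int a\,d\widetilde N)$, whose terminal value has the law of $Y[s,\Lambda]$.

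By martingale representation, every square-integrable nonincreasing function of this kernel can be replicated. Its price process is a nonincreasing function of the current kernel, and the kernel rises at a claim. Hence the replicating retention is nonnegative. The value of this model is therefore $\Phi^c(x,Y[s,\Lambda])$.

The same argument applies to the diffusion approximation, whose kernel is lognormal. The hypothesis gives
$$\Phi^c(x,Y[s,\Lambda])=\Phi_{s+\int q^2d\Lambda}(x). \tag{B.1}$$

The kernel $Y$ in the theorem has the law of $Y[s,\Lambda]$, where $s=\int\vartheta^2dt$ and $\Lambda$ is the image of $T\nu$ under $z\mapsto az/m_2$. For a Borel set $A$ and small $|\varepsilon|$, put
$$Y_\varepsilon=Y\Big[s-\varepsilon\int_Aq^2d\Lambda,\ \Lambda+\varepsilon1_A\Lambda\Big].$$
By (B.1), $\Phi^c(x,Y_\varepsilon)$ does not depend on $\varepsilon$.

Let $Q$ be the nonincreasing quantile function of $\hat X$, and let $k_\varepsilon$ be the increasing quantile function of $Y_\varepsilon$. The least price of the law of $\hat X$ under $Y_\varepsilon$ is $c(\varepsilon)=\int_0^1Qk_\varepsilon\,dt$. If $c(\varepsilon)<x$, the remaining cash would strictly improve $V(\hat X)$. Hence
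$$c(\varepsilon)\ge x=c(0). \tag{B.2}$$

**Step 2: the first-order condition.** Put $\pi_\varepsilon(k)=\mathbb E(k-Y_\varepsilon)^+$ and
$$\ell_\varepsilon(t)=\int_0^tk_\varepsilon=\max_k\{kt-\pi_\varepsilon(k)\}.$$
Let $M=-dQ$. Integration by parts gives $c(\varepsilon)-c(0)=\int(\ell_\varepsilon-\ell_0)\,dM$. The envelope theorem gives $\partial_\varepsilon\ell_\varepsilon(t)=-(\partial_\varepsilon\pi_\varepsilon)(k_\varepsilon(t))$.

Let $p_\varepsilon$ be the density of $\log Y_\varepsilon$, and let $B_\varepsilon(k,q)$ be the first-order Taylor remainder at $q=0$ of $\mathbb E(k-(1+q)Y_\varepsilon)^+$. Then
$$\partial_q^2B_\varepsilon(k,q)=\frac{k}{(1+q)^2}\,p_\varepsilon\big(\log k-\log(1+q)\big).$$
The Lévy–Khintchine exponent of $\log Y_\varepsilon$ is affine in $\varepsilon$ and has a nondegenerate Gaussian part. Differentiating it gives
$$\partial_\varepsilon\pi_\varepsilon(k)=\int_A\big[B_\varepsilon(k,q)-\tfrac12q^2\,\partial_q^2B_\varepsilon(k,0)\big]\,\Lambda(dq).$$

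We next justify differentiation under the integral with respect to $M$. A normal density, translated by a bounded amount, is at most a constant times the $9/10$-th power of either normal tail. By Jensen's inequality, the same holds for the Gaussian mixture $p_\varepsilon$, uniformly in small $\varepsilon$. Markov's inequality gives $k_\varepsilon(t)\le C(1-t)^{-1/10}$. Therefore, for $q$ in a compact subset of $(-1,\infty)$,
$$|\partial_q^2B_\varepsilon(k_\varepsilon(t),q)|\le C\min(t,1-t)^{4/5}. \tag{B.3}$$
The right side is $M$-integrable, because $|Q(t)|\le C\min(t,1-t)^{-1/2}$.

Put $B(q)=\int B_0(k_0(t),q)\,M(dt)$. By (B.2) and dominated convergence,
$$0=-c'(0)=\int_A\big[B(q)-\tfrac12q^2B''(0)\big]\,\Lambda(dq).$$
Since $A$ is arbitrary, $B(q)=\frac12q^2B''(0)$ on the support of $\Lambda$.

**Step 3: the optimum is affine.** Let $F$ be nonincreasing, with $F(\log Y)$ distributed as $\hat X$, and put $\mu=-dF$. Then
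$$B''(e^z-1)=e^{-2z}\int e^rp_0(r-z)\,\mu(dr).$$
The integral is a Gaussian convolution of a positive measure. By (B.3) it is finite for every real $z$, so it is entire in $z$. Hence $B$ is real-analytic on $(-1,\infty)$. The support of $\Lambda$ is bounded and infinite, so it has an accumulation point, and $B''$ is constant.

Put $K(r)=e^{2r}p_0(r)$ and $\tilde\mu(dr)=e^{-r}\mu(dr)$. We have shown that $\int K(r-z)\,\tilde\mu(dr)$ does not depend on $z$. Since $K$ is positive and continuous, $\tilde\mu$ is translation bounded, hence tempered.

The function $K$ is a Schwartz function. Its Fourier transform $\mathbb EY^{2+i\omega}$ has no zeros, by the Lévy–Khintchine formula. Taking Fourier transforms shows that $\tilde\mu$ is a multiple of Lebesgue measure. Thus $F(r)=b-ce^r$ with $c\ge0$.

By (B.2), $b-cY$ has price $x$, so it equals $x+ce^{\rho_2}(1-\Gamma(T))$. This is the terminal wealth of the MMV strategy with $\theta=1/c$ if $c>0$, and of the riskless strategy if $c=0$. Every wealth of the form (2.1) has price $x$ under $Y$, so this strategy is optimal. Its value is given by (B.1), which is the value of the diffusion approximation. ∎
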